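\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Ps}{P_{\mathrm{succ}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A Brooks-Type Bound and Two Complexity Dichotomies for Field Size and
Success Probability in Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar linear multicast codes on acyclic networks that satisfy the
min-cut condition. First we show that for $q\geq 3$ the field $\F_q$ suffices
for every such network with at most $q+1$ sinks. The classical guarantee of $q$
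sinks is therefore tight only for $q=2$. Second we show that for each fixed
field and each fixed number of sinks, either all such networks are solvable or
solvability is NP-complete. The change occurs at three sinks over $\F_2$ and at
five sinks over $\F_3$. Finally, assuming $\mathrm{NP}\neq\mathrm{RP}$, we
determine exactly which constant bounds on the rate and on the number of sinks
allow the smallest field size to be computed, and the success probability of
random linear network coding to be approximated, in polynomial time.
\end{abstract}

\section{Introduction}

In network coding the inner nodes of a network may combine the symbols they
receive. Ahlswede et~al.~\cite{acly} proved that a source can then multicast at
the smallest of its max-flows to the sinks. Linear combinations over a large
enough finite field are sufficient \cite{lyc,km}. We consider scalar linear
codes on error-free, delay-free acyclic networks, where each sink in a set $T$
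wants all of $h$ independent source symbols. A network satisfying the min-cut
condition is called feasible.

Two basic questions are how small the field can be, and how likely a randomly
chosen code is to work. Geil, Matsumoto and Thomsen~\cite{gmt} treat both through
the product of the determinants of the Edmonds matrices. They decide whether
$\F_q$ can be used by reducing this polynomial modulo the field equations. They
bound the success probability by means of its leading monomial, improving on Ho
et~al.~\cite{ho}. The polynomial can have exponentially many terms, and they
point out that the true success probability seems very hard to obtain.

Jaggi et~al.~\cite{jaggi} showed that $q\geq |T|$ is always enough. For $h=2$ a
field of size $O(\sqrt{|T|})$ will do \cite{fs}, and there are refinements in
terms of other parameters of the network; see \cite{syll}. We know of no earlier
improvement that holds for all networks. In Section~\ref{secbrooks} we prove that
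\begin{equation*}
    q\geq |T|-1
\end{equation*}
is enough for every feasible network provided $q\geq 3$, and that a code can be
found in polynomial time. This stands to the old bound as Brooks'
theorem~\cite{brooks} stands to greedy colouring. The binary field is a true
exception.

Finding the smallest field is NP-hard when $h=2$ and the number of sinks is
unbounded \cite{ll}. In Section~\ref{secfield} we fix the field and the number
of sinks, and show that a single feasible but unsolvable network is enough to
make solvability NP-complete. In particular it is NP-complete to decide whether
a network with three sinks has a binary solution. This is the question answered
for one particular network in the second example of \cite{gmt}.

For $h=|T|=1$ and all coefficients random, the success probability is the
two-terminal reliability of an acyclic graph. It is known that this quantity has
a fully polynomial randomized approximation scheme (FPRAS) \cite{acjr,fg}. In
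Section~\ref{secsuccess} we give an FPRAS for any fixed rate and fixed number of
sinks, including over fields with $q<|T|$. For one sink and arbitrary rate we
obtain an FPRAS by a short reduction to the recent algorithm for counting common
bases of two matroids \cite{cl,oa}. Section~\ref{sechard} shows that the
remaining cases are hard. Table~\ref{tab} summarizes the two classifications,
and Section~\ref{secex} contains the examples that locate the thresholds for
$\F_2$ and $\F_3$. For $q\geq4$ we do not determine the exact number of sinks at
which $\F_q$ ceases to suffice.

\begin{table}[ht]
\centering
\caption{Complexity on feasible acyclic networks}
\label{tab}
\begin{tabular}{lll}
\toprule
Restriction & Smallest field size & Success probability\\
\midrule
$|T|=1$ & always $2$ & FPRAS\\
$|T|=2$ & always $2$ \cite{jaggi} & NP-hard to approximate\\
$|T|=3$ & NP-hard & NP-hard to approximate\\
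$h=1$ & always $2$ & NP-hard to approximate\\
$h=2$ & NP-hard \cite{ll} & NP-hard to approximate\\
$h$ and $|T|$ both fixed & polynomial time & FPRAS\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}\label{secpre}

We use the model of \cite{gmt,ho}. A network is a directed acyclic multigraph
$(V,E)$ with a nonempty set $T$ of sinks and with symbols $X(1),\ldots,X(h)$, each
generated at a source node outside $T$. The number $h$ is the rate. Edge $j$
carries
\begin{equation}\label{eqY}
    Y(j)=\sum_i a_{i,j}X(i)+\sum_i f_{i,j}Y(i).
\end{equation}
The first sum is over the symbols generated at the tail of $j$, and the second is
over the edges entering that node. A choice of the coefficients $a_{i,j}$,
$f_{i,j}$ in $\F_q$ is a \emph{solution} if, for each sink, the values on its
incoming edges determine all $h$ symbols.

The network is \emph{feasible} if for every sink there are $h$ edge disjoint
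paths to it, the $i$-th of which starts at the source of $X(i)$. This can be
checked by max-flow computations. We use the following known result.

\begin{theorem}[\cite{acly,jaggi}]\label{thknown}
A network that is solvable over some field is feasible. A feasible network is
solvable over $\F_q$ if $q\geq|T|$ or $h=1$.
\end{theorem}

For $h_0,\tau_0\in\{1,2,\ldots,\infty\}$ let $\C(h_0,\tau_0)$ be the class of
feasible networks with $h\leq h_0$ and $|T|\leq\tau_0$. Let $\tau_q$ be the
largest number such that every network in $\C(\infty,\tau_q)$ is solvable over
$\F_q$.

Rasala Lehman and Lehman~\cite{ll} associate with a graph a feasible network of
rate two, with one sink for each edge of the graph. It is solvable over $\F_q$
if and only if the graph is $(q+1)$-colourable. Thus solvability over $\F_q$ is
NP-complete on $\C(2,\infty)$, and $q\leq\tau_q<\binom{q+2}{2}$.

In random linear network coding some coefficients may be prescribed, and the
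others are chosen independently and uniformly in $\F_q$. The \emph{success
probability} $\Ps$ is the probability of getting a solution. An FPRAS for $\Ps$
returns, with probability at least $3/4$, a number within a factor
$1\pm\varepsilon$ of $\Ps$, in time polynomial in the input size and
$1/\varepsilon$. Coefficients are prescribed only where we say so.

Allowing several sources is just a convenience. We may add a single new source
with one edge to the old source of each symbol. This does not affect
solvability. It multiplies $\Ps$ by
\begin{equation*}
    \gamma_h=\prod_{i=1}^h(1-q^{-i}),
\end{equation*}
the probability that a random $h\times h$ matrix is nonsingular. So our hardness
results also hold with one source.

We next restate solvability in terms of matrices. A \emph{pattern} is a matrix
whose entries are zeros and pairwise different variables. A \emph{test} is a
square submatrix whose determinant is a nonzero polynomial. The empty matrix is
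allowed and has determinant $1$. All coefficients of such a determinant are
$\pm1$, so the notion does not depend on the field.

A \emph{system} is a pattern $H$ with a list of tests. It is \emph{solvable} over
$\F_q$ if some assignment of values in $\F_q$ makes all the tests nonsingular. A
\emph{$\tau$-system} is a system with $\tau+1$ tests $H_0,H_1,\ldots,H_\tau$,
where $H_0$ is triangular after permuting its rows and columns.

\begin{proposition}\label{prosys}
Let $\tau\geq1$. From a feasible network with $\tau$ sinks one can construct a
$\tau$-system that is solvable over exactly the same fields, and conversely. Both
constructions, and the translation of solutions, take polynomial time.
\end{proposition}

\begin{proof}
The proof is given in the appendix.
\end{proof}

The proposition is in the spirit of the matrix completion view of network
coding~\cite{hkm}, and of the duality between strict gammoids and transversal
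matroids~\cite{ip}. What matters for us is that a pattern contains no nonzero
constants.

\section{A Brooks-Type Bound on the Field Size}\label{secbrooks}

\begin{theorem}\label{thbrooks}
Let $q\geq3$. Every system with at most $q+2$ tests is solvable over $\F_q$. A
solution can be found deterministically in time polynomial in $q$ and the size of
the system.
\end{theorem}

\begin{proof}
View the pattern as a bipartite graph, whose vertices are the rows and columns
and whose edges are the variables. A test $H_i$ is an induced subgraph, and the
monomials of $|H_i|$ are its perfect matchings.

For a vertex $w$ let $A_i(w)$ be the set of edges at $w$ that lie in some perfect
matching of $H_i$. This set is empty if $w$ is not in $H_i$. We say that $H_i$ is
\emph{free at $w$} if $|A_i(w)|\geq2$. We say that $H_i$ \emph{forces} an edge
$e$ if $e$ lies in all its perfect matchings. Equivalently, $A_i(w)=\{e\}$ for
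one, and then for both, of the ends $w$ of $e$. We use induction on the number of
edges.

\smallskip
\emph{Case 1: some edge is forced by no test.} Replace it by $0$. All
determinants remain nonzero polynomials, and the induction hypothesis applies.

\smallskip
\emph{Case 2: every edge is forced by some test, and there are two tests $H_i$
and $H_j$, both free at a vertex $w$, with $A_i(w)\neq A_j(w)$.} We may assume
that there is an edge $e\in A_i(w)\setminus A_j(w)$. As $|A_j(w)|\geq2$, the
vertex $w$ has degree at least three. Different edges at $w$ are forced by
different tests, and these tests are not free at $w$. Hence at most $q-1$ tests
are free at $w$.

For each test $H_k$ containing $w$ choose $e_k\in A_k(w)$, taking $e_i=e$. Delete
$w$ from the pattern, and remove both ends of $e_k$ from $H_k$. Leave the other
tests unchanged. This gives a system with fewer edges, which we solve by
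induction.

Substitute that solution into the original system. Only the variables at $w$
remain, and the tests not containing $w$ are nonsingular. For any other test,
expansion along $w$ shows that $|H_k|$ is a linear form $\ell_k$ in the variables
of $A_k(w)$, in which $e_k$ has a nonzero coefficient. We shall give all variables
at $w$ nonzero values. This takes care of the tests that are not free at $w$.

Order the variables at $w$ with $e$ last. Charge each test $H_k$ that is free at
$w$ to the last variable occurring in $\ell_k$. Then $H_i$ is charged to $e$ and
$H_j$ is not. So no variable is charged with more than $q-2$ tests. Now assign the
variables in order. A test charged to the current variable becomes singular for
exactly one of its values. Hence one of the $q-1$ nonzero values is suitable for
all these tests.

\smallskip
\emph{Case 3: neither of the above holds.} Then
\begin{equation}\label{eqsame}
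    A_i(w)=A_j(w)\quad\text{whenever $H_i$ and $H_j$ are both free at $w$.}
\end{equation}
Let $\Gamma_i$ be the union of the perfect matchings of $H_i$. The other entries
of $H_i$ do not occur in $|H_i|$, and replacing them by zeros makes $H_i$ block
diagonal. Therefore $|H_i|=\pm\prod_K D_K$, where $K$ runs over the connected
components of $\Gamma_i$. Here $D_K$ is the determinant of the square pattern
with graph $K$.

A component is either a single forced edge, or $H_i$ is free at all its vertices.
In the second case we call it large. By \eqref{eqsame} and connectedness, two
large components with a common vertex are equal, even when they come from
different tests. Thus the distinct large components are disjoint and can be
treated separately.

In a large component $K$, place a perfect matching on the diagonal and give the
other edges of $K$ the value $1$. Choose nonzero diagonal entries one after
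another so that all leading principal minors are nonzero. Each step excludes one
value, and there are $q-1\geq2$ nonzero values. This gives $D_K\neq0$. Finally
give the value $1$ to all variables outside the large components. Every test is
now nonsingular.

\smallskip
The sets $A_i(w)$ are found by bipartite matching. Each step of the induction
makes at most one recursive call, on a pattern with fewer edges. So the procedure
takes polynomial time.
\end{proof}

Together with Proposition~\ref{prosys} this gives the announced bound.

\begin{corollary}\label{corbrooks}
Let $q\geq3$. Every feasible network with $|T|\leq q+1$ is solvable over $\F_q$;
that is, $\tau_q\geq q+1$. A solution can be found deterministically in time
polynomial in $q$ and the size of the network.
\end{corollary}

\begin{remark}
The corollary fails if coefficients may be prescribed. Give $q+1$ sinks pairwise
linearly independent combinations of two symbols, and let all of them listen to
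one further edge. No combination on that edge satisfies them all. So an argument
that also works with prescribed coefficients cannot prove
Corollary~\ref{corbrooks}.
\end{remark}

\section{The Complexity of the Minimum Field Size}\label{secfield}

Simultaneous completion of $q$ matrices over $\F_q$ is NP-complete when the
matrices may contain constants \cite{hky}. A network supplies no constants. We
use instead an arbitrary unsolvable network as a gadget. The model for this is
the jump from trivial to NP-complete that Kratochv\'{\i}l, Savick\'y and
Tuza~\cite{kst} found for satisfiability with bounded occurrences.

To \emph{border} a test $H_i$, we add a new row and a new column to the pattern
and include them in $H_i$ only. The new positions of $H_i$ get new variables, and
all other new positions get zeros.

Suppose the old variables have been given values, and $H_i$ has corank $s$. Then
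the least corank of the bordered test, over all values of the new variables, is
\begin{equation}\label{eqborder}
    \max\{s-1,0\}.
\end{equation}
Indeed, the size grows by one and the rank by at most two. For $s\geq1$ the rank
does grow by two if we add a column outside the column space and a row outside
the row space. For $s=0$ we put $1$ in the corner and $0$ elsewhere.

\begin{lemma}\label{lemcrit}
Let $\Q$ be a finite nonempty set of prime powers. Suppose that some
$\tau$-system is solvable over no $\F_q$ with $q\in\Q$. Then there are a
$\tau$-system $\Sigma$ and a $q^*\in\Q$ with the following properties.
\begin{enumerate}
\item $\Sigma$ is solvable over no $\F_q$ with $q\in\Q$.
\item For $i=1$ and for $i=2$ there is an assignment $\alpha_i$ over $\F_{q^*}$
under which the test $H_i$ of $\Sigma$ has corank at most one and all its other
tests are nonsingular.
\end{enumerate}
\end{lemma}

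\begin{proof}
Start with the given system, and let $n_i$ be the size of its test $H_i$. Consider
integer vectors $d=(d_1,\ldots,d_\tau)$ with $0\leq d_i\leq n_i$. Call $d$
attainable if, for some $q\in\Q$, some assignment over $\F_q$ makes $H_0$
nonsingular and gives $H_i$ corank at most $d_i$ for all $i\geq1$. The zero vector
is not attainable. Choose a maximal vector $d$ that is not attainable, and put
$I=\{i: d_i<n_i\}$.

Let $\bar q=\max\Q$. If $|I|\leq\bar q$, then $H_0$ and the $H_i$ with $i\in I$
can all be made nonsingular over $\F_{\bar q}$. This is clear for $I=\emptyset$,
and follows otherwise from Proposition~\ref{prosys} and Theorem~\ref{thknown}.
Then $d$ would be attainable. Hence $|I|>\bar q>|\Q|$.

For each $i\in I$, raising $d_i$ by one gives a vector that is attainable over
one of our fields. Two indices, say $1$ and $2$, use the same field $\F_{q^*}$.
Let $\Sigma$ be obtained by bordering $H_i$ exactly $d_i$ times, for each
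$i\geq1$. Both properties follow from \eqref{eqborder}.
\end{proof}

\begin{theorem}\label{thjump}
Fix $\tau$ and a finite nonempty set $\Q$ of prime powers. Consider the problem of
deciding whether a feasible network with $\tau$ sinks is solvable over some $\F_q$
with $q\in\Q$. Either the answer is always yes, or the problem is NP-complete.
\end{theorem}

\begin{proof}
The problem is in NP. Suppose that the answer is not always yes, and take
$\Sigma$, $q^*$, $\alpha_1$ and $\alpha_2$ from Lemma~\ref{lemcrit}. Let $\varphi$
be a Boolean formula in conjunctive normal form with nonempty clauses. By adding
the clauses $x\vee\bar x$ we may assume that each variable occurs with both signs.
We construct a $\tau$-system from $\varphi$, which is enough by
Proposition~\ref{prosys}.

For every occurrence $o$ of a literal take a copy of $\Sigma$, with tests
$H^o_0,\ldots,H^o_\tau$. Arrange the copies block diagonally, and let the $i$-th
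test of the new system consist of all the blocks $H^o_i$. For $i=1,2$ border each
$H_i^o$ once. Call the new row $r_i^o$, the new column $c_i^o$, and the bordered
block $\widehat H_i^o$.

Let $i\in\{1,2\}$, and let $O_1,\ldots,O_s$ be disjoint nonempty lists of
occurrences, with union $O$. A \emph{switch} on these lists consists of a new row
$r$ and a new column $c$, both added to test $i$ only. For each list
$O_a=(o_1,\ldots,o_l)$ it has new variables in the positions
\begin{equation*}
    (r,c_i^{o_1}),\ (r_i^{o_1},c_i^{o_2}),\ \ldots,\
    (r_i^{o_{l-1}},c_i^{o_l}),\ (r_i^{o_l},c).
\end{equation*}
We call these the links of $O_a$ and denote their product by $y_a$. The square
matrix formed by $r$, $c$ and the blocks $\widehat H_i^o$, $o\in O$, has
determinant
\begin{equation}\label{eqswitch}
    \sum_{a=1}^s \pm\, y_a\prod_{o\in O_a}|H_i^o|
    \prod_{o\in O\setminus O_a}|\widehat H_i^o|.
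\end{equation}
To see this, consider a perfect matching. Each block $\widehat H_i^o$ is square.
It is joined to the rest by one link in a row and one link in a column. So the
matching uses both of these links or neither. As row $r$ is matched exactly once,
the matching uses all links of one list and no other links. Deleting the rows and
columns of those links leaves a block diagonal matrix, which gives
\eqref{eqswitch}.

In test $1$ we install a switch for each variable of $\varphi$. Its two lists are
the positive and the negative occurrences of that variable. In test $2$ we install
a switch for each clause, with a one-element list for each occurrence in the
clause. Up to sign, the determinant of either test is the product of the
expressions \eqref{eqswitch} of its switches. It is a nonzero polynomial. The
other tests are unaffected, so we have a $\tau$-system of polynomial size.

Suppose that it has a solution over $\F_q$ with $q\in\Q$. In each switch select a
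list whose summand in \eqref{eqswitch} is nonzero. Define a truth assignment by
declaring the selected occurrences of each variable false. Let $o$ be the
occurrence selected in a clause. Then $H_j^o$ is nonsingular for all $j\neq1$. If
$o$ were false, $H_1^o$ would be nonsingular too, and $\Sigma$ would be solvable
over $\F_q$. So $o$ is true, and $\varphi$ is satisfied.

Conversely, take a satisfying truth assignment. Select the list of false
occurrences of each variable, and one true occurrence in each clause. Give the
links of the selected lists the value $1$ and the other links the value $0$. Use
$\alpha_1$ on the copies belonging to true occurrences and $\alpha_2$ on the rest.
By \eqref{eqborder} we can fill in the borders so that all $\widehat H_1^o$ and
$\widehat H_2^o$ are nonsingular. Moreover $H_1^o$ is nonsingular when $o$ is
false, and $H_2^o$ is nonsingular when $o$ is true. So each switch has exactly one
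nonzero summand, and we have a solution over $\F_{q^*}$.
\end{proof}

The rate grows with the formula in this reduction. To treat bounded rate we
linearize the condition for being a solution. Number the edges so that $i<j$
whenever $i$ enters the tail of $j$. List all the coefficients $a_{i,j}$, $f_{i,j}$
by increasing $j$ as $c_1,\ldots,c_n$. In a feasible network $h\leq|E|$, and so
$n\leq2|E|^2$.

\begin{lemma}\label{lemlin}
Let $D=\binom{|E|+h}{h}^{|T|}$. In time polynomial in $D$, $|E|$ and $q$ one can
compute a nonzero row vector $v_0\in\F_q^D$, a subspace $W\subseteq\F_q^D$, and
invertible matrices $R_k(c)$ for $1\leq k\leq n$ and $c\in\F_q$, such that
$(c_1,\ldots,c_n)$ is a solution if and only if
\begin{equation*}
    v_0R_1(c_1)\cdots R_n(c_n)\notin W .
\end{equation*}
\end{lemma}

\begin{proof}
Let $G_0=(I_h\mid 0)$, with one column for each symbol and one for each edge. If
$c_k$ is $a_{i,j}$ or $f_{i,j}$, let $U_k(c)$ be the elementary matrix that adds
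$c$ times the column of symbol $i$, respectively edge $i$, to the column of edge
$j$. By \eqref{eqY}, column $j$ of $G=G_0U_1(c_1)\cdots U_n(c_n)$ expresses $Y(j)$
in terms of the symbols.

Let $\pi(G)$ be the row vector of all $h\times h$ minors of $G$. The Cauchy--Binet
formula gives $\pi(GU)=\pi(G)\bigwedge^hU$. Put
\begin{equation*}
    v_0=\pi(G_0)^{\otimes|T|},\qquad
    R_k(c)=\big(\textstyle\bigwedge^hU_k(c)\big)^{\otimes|T|}.
\end{equation*}
The product in the lemma is then $\pi(G)^{\otimes|T|}$. Its coordinates are
products of one minor for each sink. We have a solution if and only if some
coordinate is nonzero in which the minor of each sink uses only edges entering
that sink. Let $W$ be the subspace on which all these coordinates vanish.
\end{proof}

\begin{theorem}\label{thfield}
Fix $q$, $h_0$ and $\tau_0$. On the class $\C(h_0,\tau_0)$ the following hold.
\begin{enumerate}
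\item Solvability over $\F_q$ is decidable in polynomial time if $h_0=1$, or
$\tau_0\leq\tau_q$, or $h_0$ and $\tau_0$ are both finite. Otherwise it is
NP-complete.
\item The smallest field size is computable in polynomial time if $h_0=1$, or
$\tau_0\leq2$, or $h_0$ and $\tau_0$ are both finite. Otherwise computing it is
NP-hard.
\end{enumerate}
Moreover $\tau_2=2$ and $\tau_3=4$.
\end{theorem}

\begin{proof}
The values of $\tau_2$ and $\tau_3$ follow from Theorem~\ref{thknown},
Corollary~\ref{corbrooks} and the two examples in Section~\ref{secex}.

In part 1 the answer is always yes if $h_0=1$ or $\tau_0\leq\tau_q$. If both bounds
are finite, then $D$ is polynomial in $|E|$, and we use a standard span
computation (compare \cite{rs}). Let $V_k$ be the span of all vectors
$v_0R_1(c_1)\cdots R_k(c_k)$. It is spanned by the vectors $vR_k(c)$, with $v$ in a
basis of $V_{k-1}$ and $c\in\F_q$. So Gaussian elimination gives bases of
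$V_1,\ldots,V_n$ in turn. A solution exists if and only if $V_n\not\subseteq W$.

In the remaining cases, either $h_0\geq2$ and $\tau_0=\infty$, or $h_0=\infty$ and
$\tau_0>\tau_q$. The first is covered by \cite{ll} and the second by
Theorem~\ref{thjump}.

The hardness in part 2 is part 1 with $q=2$. If $h_0=1$ or $\tau_0\leq2$ the answer
is $2$. If both bounds are finite, only a bounded number of fields need to be
tried, by Theorem~\ref{thknown}.
\end{proof}

\section{Approximation of the Success Probability}\label{secsuccess}

In this section any set of coefficients may be prescribed. We first treat bounded
rate and a bounded number of sinks. Instead of the span of the vectors in
Lemma~\ref{lemlin}, we keep a small weighted sample of them.

A \emph{weighted list} $L$ consists of pairs $(v_i,w_i)$, $1\leq i\leq m$, with
$v_i\in\F_q^D\setminus\{0\}$ and $w_i>0$. For a subspace $U$ put
\begin{equation*}
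    L(U)=\sum_{i:\,v_i\notin U}w_i .
\end{equation*}
Given a positive integer $\lambda$, we \emph{thin} $L$ as follows. Scan the pairs
by nonincreasing weight. Put each one into the first of the initially empty
classes $B_1,B_2,\ldots$ whose current span does not contain its vector. Then keep
each member of $B_k$ independently with probability $\min\{1,\lambda/k\}$, and
divide its weight by that probability.

This is a linear-algebra version of sampling by Nagamochi--Ibaraki forests
\cite{ni,fhhp}. Sparsifiers for linear codes and matroids are due to Khanna,
Putterman and Sudan~\cite{kps} and to Quanrud~\cite{qu}. We need only the following
simple estimate.

\begin{lemma}\label{lemthin}
Let $L'$ be obtained by thinning a list $L$ of length $m\geq1$. The expected length
of $L'$ is at most $\lambda D(1+\ln m)$. For every subspace $U$, the random variable
$L'(U)$ has mean $L(U)$ and variance at most $L(U)^2/\lambda$.
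\end{lemma}

\begin{proof}
Each class is linearly independent and so has at most $D$ members. This gives the
bound on the length. The statement about the mean is clear.

Suppose $v_i\notin U$ was put into class number $k_i$. Each earlier class already
spanned $v_i$ at that time. So each of them contains a vector outside $U$ of weight
at least $w_i$. Counting $v_i$ as well, we get $k_iw_i\leq L(U)$. The variance is
therefore at most $\sum_{v_i\notin U}w_i^2k_i/\lambda\leq L(U)^2/\lambda$.
\end{proof}

\begin{theorem}\label{thfixed}
For a feasible network and $0<\varepsilon<1$, one can approximate $\Ps$ within a
factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in
$(2|E|)^{h|T|}$, $q$ and $1/\varepsilon$. In particular there is an FPRAS when $h$
and $|T|$ are bounded.
\end{theorem}

\begin{proof}
Let $S_k$ be $\F_q$ if $c_k$ is random, and let it consist of the prescribed value
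otherwise. Put $\lambda=\lceil16n/\varepsilon^2\rceil$, and let $L_0$ consist of
the pair $(v_0,1)$. For $k=1,\ldots,n$, form $\widetilde L_k$ by replacing each pair
$(v,w)$ of $L_{k-1}$ by the pairs
\begin{equation*}
    \big(vR_k(c),\,w/|S_k|\big),\qquad c\in S_k,
\end{equation*}
and thin $\widetilde L_k$ to get $L_k$. The output is $L_n(W)$.

We analyse the algorithm through a martingale of predicted outputs, as is done
for reliability in \cite{ffg}. For
$y=(c_{k+1},\ldots,c_n)\in S_{k+1}\times\cdots\times S_n$ define the subspace
\begin{equation*}
    W_y=\{v: vR_{k+1}(c_{k+1})\cdots R_n(c_n)\in W\}.
\end{equation*}
Let $Z_k$ be the average of $L_k(W_y)$ over $y$. Then $Z_0=\Ps$ by
Lemma~\ref{lemlin}, and $Z_n$ is the output. The average of $\widetilde L_k(W_y)$
over $y$ equals $Z_{k-1}$.

Condition on $L_{k-1}$. The standard deviation of an average is at most the average
of the standard deviations. So by Lemma~\ref{lemthin}, $Z_k$ has mean $Z_{k-1}$ and
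standard deviation at most $Z_{k-1}/\sqrt\lambda$. It follows that $Z_n$ has mean
$\Ps$ and variance at most
\begin{equation*}
    \big((1+1/\lambda)^n-1\big)\Ps^2\leq\varepsilon^2\Ps^2/8 .
\end{equation*}
By Chebyshev's inequality the error exceeds $\varepsilon\Ps$ with probability at
most $1/8$.

No list is longer than $q^n$. Hence the expected total length of $L_1,\ldots,L_n$
is at most $n\lambda D(1+n\ln q)$. We abort if the total length exceeds ten times
this number, which has probability at most $1/10$. The weights are rational numbers
with $O(n^2\log q+n\log\lambda)$ bits. Since $D\leq(2|E|)^{h|T|}$, the time bound
follows.
\end{proof}

For one sink we can let the rate grow. We use the following result, proved in two
recent preprints. Only the one-sink algorithm depends on it.

\begin{theorem}[\cite{cl,oa}]\label{thbases}
There is an FPRAS for the number of common bases of two matroids of equal rank on
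the same ground set, given by independence oracles.
\end{theorem}

Chen and Liu~\cite{cl} apply this theorem to the existence of disjoint paths in a
random subgraph. For us paths are not enough, since their contributions can
cancel. A linear matroid takes this into account.

\begin{theorem}\label{thone}
For networks with one sink and arbitrary rate there is an FPRAS for $\Ps$, with
running time also polynomial in $q$.
\end{theorem}

\begin{proof}
Put $A=(a_{i,j})$ and $F=(f_{i,j})$. Let $B$ be an $h\times|E|$ matrix with
independent uniform entries in the columns of the edges entering the sink, and
zeros elsewhere. The Edmonds matrix
\begin{equation*}
    M=\begin{pmatrix}A&0\\ I-F&B^T\end{pmatrix}
\end{equation*}
satisfies $|M|=\pm|A(I-F)^{-1}B^T|$. If $A$ and $F$ form a solution, then
$A(I-F)^{-1}B^T$ is a uniform $h\times h$ matrix. Otherwise it is singular. Hence
$M$ is nonsingular with probability $\gamma_h\Ps$.

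Let $z=(z_1,\ldots,z_\nu)$ be the random entries of $M$, and put $r=|E|+h$. Each
$z_k$ occupies one position. So $M=C+U\operatorname{diag}(z)V$ for constant matrices
$C$, $U$ and $V$. Taking a Schur complement gives
\begin{equation*}
    |M|=\begin{vmatrix}C&U\\-\operatorname{diag}(z)V&I_\nu\end{vmatrix}.
\end{equation*}
The first $r$ rows on the right are constant, and row $r+k$ depends on $z_k$ only.

Take as ground set the $r$ constant rows and the $q$ possible versions of each of
the other rows. The first matroid is linear independence. The second is the
partition matroid that allows one version of each row; it has rank $r+\nu$. If the
first has smaller rank, then $\Ps=0$. Otherwise the common bases correspond
bijectively to the vectors $z$ with $|M|\neq0$. Their number is $q^\nu\gamma_h\Ps$,
and Theorem~\ref{thbases} applies.
\end{proof}

\section{Hardness of Estimating the Success Probability}\label{sechard}

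In this section all coefficients are random. The networks have $h=1$ or $|T|=2$, so
that over every field they are solvable exactly when they are feasible. The
hardness therefore does not come from the question of solvability.

Let $\N$ be such a network, feasible and with $m$ edges, and let $K$ be a set of
marked edges. For $J\subseteq K$, let $\N_J$ be obtained by deleting the marked edges
outside $J$. Let $c(\N)$ be the least $|J|$ for which $\N_J$ is feasible. Let $\N^L$
be obtained by replacing each marked edge by a path with $L+1$ edges.

\begin{lemma}\label{lemstretch}
With $\rho=(1-1/q)^L$ we have
\begin{equation*}
    q^{-2m^2}\rho^{c(\N)}\leq\Ps(\N^L)\leq2^m\rho^{c(\N)}.
\end{equation*}
\end{lemma}

\begin{proof}
Each new path multiplies its input by the product of its $L$ inner coefficients.
These products are independent, and each is nonzero with probability $\rho$. Let $J$
be the set of marked edges whose product is nonzero. A nonzero product can be
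absorbed into the uniform coefficients that feed the path. So, given the products,
the success probability is $\Ps(\N_J)$. This is zero if $\N_J$ is not feasible, and at
least $q^{-2m^2}$ if it is.

The set $J$ contains a given optimal set with probability $\rho^{c(\N)}$, which proves
the lower bound. Each of the at most $2^m$ values of $J$ for which $\N_J$ is feasible
has probability at most $\rho^{c(\N)}$, which proves the upper bound.
\end{proof}

Computing $c(\N)$ is a rooted connectivity problem. Cheriyan
et~al.~\cite{clnv} showed that such problems are hard already with two terminals. We
give a direct reduction which also keeps track of the rate.

\begin{theorem}\label{thhard}
Fix $q$ and $0<\delta<1$. It is NP-hard to approximate $\Ps$ within a factor
$2^{|E|^{1-\delta}}$, both on feasible networks with $h=1$ and on feasible networks
with $|T|=2$. In the second case the problem is also W[1]-hard with parameter $h$.
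\end{theorem}

\begin{proof}
We first show that such an approximation decides whether $c(\N)\leq c_0$. Take
$L=m^a$ with $a=\lceil3/\delta\rceil$. By Lemma~\ref{lemstretch}, the values of
$\Ps(\N^L)$ for $c(\N)\leq c_0$ and for $c(\N)>c_0$ are separated by a factor whose
binary logarithm is at least
\begin{equation*}
    m^a/q-2m^2\log_2q-m .
\end{equation*}
The network $\N^L$ has $|E|\leq2m^{a+1}$ edges, so $|E|^{1-\delta}\leq2m^{a-2}$. For
large $m$ the gap exceeds the square of the approximation factor. It remains to show
that deciding $c(\N)\leq c_0$ is hard. In both reductions below, an instance that
gives an infeasible network is rejected at once.

For $h=1$ we reduce from set cover. There is a node for each set, joined to the source
by a marked edge. There is a sink for each element, with an edge from each set that
contains it. Then $c(\N)$ is the size of a smallest cover.

For $|T|=2$ we reduce from the following problem, which is NP-complete and W[1]-hard
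with parameter $k$ \cite{fhrv}. Given a graph with vertex classes $V_1,\ldots,V_k$,
where $k\geq2$, is there a clique with one vertex in each class?

The network has sinks $t_1$ and $t_2$. It has nodes $s_i$, $z_i$ for
$1\leq i\leq k$, and nodes $s_{ij}$, $z_{ij}$ for $1\leq i<j\leq k$. Each $s_i$ and
each $s_{ij}$ generates one symbol, so $h=\binom{k+1}2$. For $v\in V_i$ and $j\neq i$
there is a marked edge $e(v,j)$ with its own two end nodes. We call it upper if $j>i$
and lower if $j<i$. The unmarked edges are as follows.
\begin{itemize}
\item For $v\in V_i$, there are edges joining the $e(v,j)$, in order of increasing $j$,
into a path from $s_i$ to $z_i$. We call this path the track of $v$.
\item For $i<j$, there is an edge from $s_{ij}$ to the tail of each $e(v,j)$ with
$v\in V_i$, and an edge from the head of each $e(w,i)$ with $w\in V_j$ to $z_{ij}$.
\item For $i<j$ and adjacent vertices $v\in V_i$, $w\in V_j$, there is a cross edge from
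the head of $e(v,j)$ to the tail of $e(w,i)$.
\item There are edges $(z_i,t_1)$, $(s_{ij},t_1)$, $(z_{ij},t_2)$ and $(s_i,t_2)$.
\end{itemize}
Cross edges always lead to a class with a larger index, so the network is acyclic. We
claim that a clique exists if and only if $c(\N)\leq k(k-1)$.

Given a clique $v_1,\ldots,v_k$, let $J$ consist of the marked edges on its $k$ tracks.
Sink $t_1$ is served by these tracks and by the edges $(s_{ij},t_1)$. Sink $t_2$ is
served by the edges $(s_i,t_2)$ and by the paths from $s_{ij}$ through $e(v_i,j)$,
$e(v_j,i)$ and $z_{ij}$. So $\N_J$ is feasible.

Conversely, let $\N_J$ be feasible with $|J|\leq k(k-1)$. The edge disjoint paths from
$s_1,\ldots,s_k$ to $t_1$ pass through different nodes $z_{i'}$. For the path from $s_i$
we have $i'\geq i$, with equality only if it uses no cross edge. Hence equality holds
for all $i$, and these paths are tracks of vertices $v_i\in V_i$. So $J$ consists
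exactly of the marked edges on these tracks.

Now consider the $\binom k2$ edge disjoint paths from the $s_{ij}$ to $t_2$. On each of
them the first marked edge is upper and the last is lower. As $|J|=2\binom k2$, each has
exactly two marked edges. On the path from $s_{ij}$ the first one is $e(v_i,j)$. Along a
track an upper edge is followed only by upper edges. So the second marked edge is
reached by a cross edge, and it must be $e(v_j,i)$. Thus $v_i$ and $v_j$ are adjacent
for all $i<j$.
\end{proof}

Theorems~\ref{thfixed}, \ref{thone} and \ref{thhard} together give the second
classification.

\begin{corollary}
Assume $\mathrm{NP}\neq\mathrm{RP}$ and fix $q$. The success probability has an FPRAS on
$\C(h_0,\tau_0)$ if and only if $\tau_0=1$, or $h_0$ and $\tau_0$ are both finite.
\end{corollary}

One can raise $h$ by adding a new source joined directly to all sinks. One can raise
$|T|$ by adding a new sink with one edge from the source of each symbol. Both operations
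preserve solvability and multiply $\Ps$ by an easily computed number. So the hardness
results also hold with the exact values of $h$ and $|T|$ shown in Table~\ref{tab}.

\section{Examples}\label{secex}

We now give the two networks used in Theorem~\ref{thfield}. The first shows that
Corollary~\ref{corbrooks} fails for $q=2$. The second shows that it is best possible for
$q=3$.

\begin{example}\label{extwo}
Consider the pattern
\begin{equation*}
    H=\begin{pmatrix}0&a&b\\c&0&d\\e&f&0\end{pmatrix}.
\end{equation*}
As tests take the three principal $2\times2$ submatrices and $H$ itself. The small tests
are diagonal after exchanging their columns, so this is a $3$-system. The determinants
are
\begin{equation*}
    -ac,\qquad -be,\qquad -df,\qquad ade+bcf .
\end{equation*}
Over $\F_2$ the first three force all variables to be $1$, and then the fourth vanishes.
By Proposition~\ref{prosys} there is a feasible network with three sinks and no binary
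solution. Hence $\tau_2=2$.

This network is small. Up to scalar factors, it has three coding edges carrying
\begin{align*}
    Y_1&=\alpha_1X(1)+\alpha_2X(3),\\
    Y_2&=\beta_1X(2)+\beta_2X(3),\\
    Y_3&=\theta_1Y_1+\theta_2Y_2 .
\end{align*}
Its sinks receive $(X(1),Y_1,Y_3)$, $(X(2),Y_2,Y_3)$ and $(X(1),X(2),Y_3)$.
\end{example}

\begin{example}\label{exthree}
Consider the following pattern, with rows $u,v,r_1,r_2,r_3$ and columns
$p_1,s_1,p_2,s_2,p_3,s_3$:
\begin{equation*}
    H=\begin{pmatrix}
    a_1&0&a_2&0&a_3&0\\
    0&d_1&0&d_2&0&d_3\\
    b_1&c_1&0&0&0&0\\
    0&0&b_2&c_2&0&0\\
    0&0&0&0&b_3&c_3
    \end{pmatrix}.
\end{equation*}
Read indices modulo $3$. For each $i$ take the test with rows $u,v,r_{i-1},r_{i+1}$ and
columns $p_i,s_i,p_{i-1},s_{i+1}$. It can be permuted into triangular form, and its
determinant is $\pm a_id_ib_{i-1}c_{i+1}$. These three tests require all twelve variables
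to be nonzero.

For each pair $i<j$ take also the test with rows $u,v,r_i,r_j$ and columns
$p_i,s_i,p_j,s_j$. Its determinant is
\begin{equation*}
    a_ic_ib_jd_j-a_jc_jb_id_i .
\end{equation*}
These three tests require the ratios $a_ic_i/(b_id_i)$, $i=1,2,3$, to be pairwise
different.

We have obtained a $5$-system that is solvable exactly when $\F_q$ has at least three
nonzero elements. So there is a feasible network with five sinks whose smallest field is
$\F_4$. With Corollary~\ref{corbrooks} this gives $\tau_3=4$.
\end{example}

It follows that over all feasible networks with at most $2$, $3$, $4$ or $5$ sinks, the
largest value of the minimum field size is exactly $2$, $3$, $3$ or $4$ respectively. The
bound $q\geq|T|$ gives $2$, $3$, $4$ and $5$.

\appendix

\section{Proof of Proposition~\ref{prosys}}

We use one observation in both directions. Suppose that values have been assigned to $H$,
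and that a test consists of all the rows and a set $C'$ of columns. Then the test is
nonsingular if and only if no nonzero vector in the kernel of $H$ is supported in $C'$.

\smallskip
\emph{From a network to a system.} For each sink $t$ introduce $h$ output values
\begin{equation}\label{eqZ}
    Z(t,i)=\sum_j b_{t,i,j}Y(j),\qquad 1\leq i\leq h,
\end{equation}
where $j$ runs over the edges entering $t$. The pattern $H$ has a column for each $X(i)$,
$Y(j)$ and $Z(t,i)$. It has a row for each of the equations \eqref{eqY} and \eqref{eqZ}.
A row has a variable in the column of every value that occurs in its equation, on either
side.

All tests use all the rows. The test $H_0$ omits the columns $X(1),\ldots,X(h)$. It is
triangular because the network is acyclic. The test $H_t$ omits the columns
$Z(t,1),\ldots,Z(t,h)$.

If an assignment makes $H_0$ nonsingular, we can scale the rows so that its diagonal
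entries are $-1$. The assignment is then a choice of the $a_{i,j}$, $f_{i,j}$ and
$b_{t,i,j}$, and every such choice arises in this way. The kernel of $H$ consists of the
vectors $(X,Y,Z)$ produced by the possible messages $X$. So $H_t$ is nonsingular if and
only if the outputs at $t$ determine $X$. Suitable $b_{t,i,j}$ exist if and only if the
edges entering $t$ determine $X$.

Thus the network and the system are solvable over the same fields. As the network is
solvable over some field, the determinants of the tests are nonzero polynomials.

\smallskip
\emph{From a system to a network.} We may assume that $H$ has at least one column. For each
row $r$ add a new column, with a new variable in row $r$ and zeros elsewhere. Whenever a
test does not use row $r$, add to it both that row and the new column. Up to sign, this
multiplies each determinant by a product of new variables. So solvability is unchanged,
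and $H_0$ remains triangular.

Now every test $H_i$ uses all the rows. Let $C_i$ be its set of columns. Each $C_i$ omits
the same number $h\geq1$ of columns.

For each column $c$ the network has an edge $e_c=(u_c,u'_c)$. If $c\notin C_0$, then $u_c$
is a source generating one symbol. If $c\in C_0$, let $r(c)$ be the row of its diagonal
entry in $H_0$. We add an edge $(u'_d,u_c)$ for every column $d\neq c$ that has a variable
in row $r(c)$. As $H_0$ is triangular, no cycle arises. For $1\leq i\leq\tau$ there is a
sink $t_i$, with an edge from $u'_d$ for each $d\notin C_i$.

Take a solution of the system. Let each source send its symbol, let each $u'_d$ forward
what it receives, and let $u_c$ solve the equation in row $r(c)$ for $Y(e_c)$. The vector
$(Y(e_c))_c$ then lies in the kernel of $H$. If $t_i$ receives only zeros, this vector is
supported in $C_i$ and is therefore zero. So $t_i$ can decode.

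Conversely, take a solution of the network. For $c\in C_0$, the value $Y(e_c)$ is a linear
combination of those $Y(e_d)$, $d\neq c$, that have a variable in row $r(c)$. These
relations assign values to $H$, with $-1$ on the diagonal of $H_0$. So $H_0$ is nonsingular
and the kernel of $H$ has dimension $h$.

The map $X\mapsto(Y(e_c))_c$ goes into this kernel. It is injective because the sinks can
decode, and hence it is onto. A kernel vector supported in $C_i$ therefore comes from a
message for which $t_i$ receives only zeros. That message is zero, so $H_i$ is nonsingular.

Finally, the product of the determinants of the tests is a nonzero polynomial. The system,
and with it the network, is therefore solvable over all large fields. By
Theorem~\ref{thknown} the network is feasible. All the constructions take polynomial time.
\qed

\end{document}
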